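# One Inequality for Policy Iteration with Multiple Control Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Lee and Kim introduced Action-Persistent Policy Iteration (AP-PI) for decision problems whose action variables are updated at different frequencies, and proved that it converges to a policy that is optimal among all persistent policies. We give a short, self-contained proof of their theorem from one inequality: a greedy step satisfies a triangle inequality whose right-hand side is multiplied by the discount factor. The inequality compares the new policy with an arbitrary competitor. When the competitor is the previous policy, it shows that values do not decrease. Its second term can then be dropped, which gives geometric convergence against every competitor, including randomized and history-dependent ones. The proof uses no optimality equation, fixed-point theorem or multi-step expansion.

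## 1 Introduction

Controllers often run on several clocks: one actuator may accept a command at every step, while another must hold its command for several steps. Lee, Lee and Kim [6] model this as a factored-action Markov decision process (FA-MDP) in which each action variable has its own *persistence*. Their main theorem [6, Theorem 3] states that AP-PI, which searches only over deterministic periodic policies that remember one action, converges to an optimum over all persistent policies.

Their proof passes through three lemmas, two theorems and a corollary, and applies Banach's theorem to two families of composite Bellman operators. It can be shortened by adding the phase and the previous action to the state and repeating the classical analysis of policy iteration [1, 3]. That route still has two separate tasks. One shows that a greedy step improves the policy. The other verifies that a solution of the optimality equation dominates every history-dependent policy.

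In this paper, we remove the second task and reduce the first to a substitution. We start from the one-step comparison normally used to estimate the *rate* of policy iteration, after improvement and the existence of an optimum are known [11, Section 5]. Our observation is that the comparison holds for every competitor, and that in this form it proves both of those prerequisites itself. We first treat the tabular setting of [6], and then show that the same inequality covers infinite state spaces.

## 2 Preliminaries

An FA-MDP has a state set $\mathcal S$, an action set $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^m$, transition probabilities $P(s'|s,a)$, rewards $R(s,a)$ and a discount factor $\gamma\in[0,1)$. Until Section 4, $\mathcal S$ and $\mathcal A$ are finite. Put $M=\|R\|_\infty/(1-\gamma)$.

Fix positive integers $c=(c^1,\dots,c^m)$ with least common multiple $L$. The $k$-th action variable may change only at multiples of $c^k$. If $a$ was the previous action and $b$ is proposed at time $t$, the executed action $\Gamma_{t,a}(b)$ has components

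$$
\Gamma_{t,a}(b)^k=\begin{cases}b^k&\text{if } t \bmod c^k=0,\\ a^k&\text{otherwise.}\end{cases}
$$

Let $F_t(a)=\{\Gamma_{t,a}(b):b\in\mathcal A\}$ be the set of feasible actions. Note that $F_0(a)=\mathcal A$.

A *path* is a sequence $z=(s_0,a_0,\dots,s_t,a_t)$ with $a_j\in F_j(a_{j-1})$ for $1\le j\le t$. We say that it *ends at* $(t,s_t,a_t)$. Let $\mathcal Z$ be the set of paths of all lengths.

**Definition 1.** (persistent policy) *A $c$-persistent policy $\sigma$ specifies a distribution $\sigma(\cdot|s_0)$ of the first action and, for each path $z$ ending at $(t,s,a)$ and each next state $s'$, a distribution $\sigma(\cdot|z,s')$ on $F_{t+1}(a)$. We write $\Sigma_c$ for the set of these policies.*

For $z$ ending at time $t$, start the process from $z$, continue with $\sigma$, and set

$$
Q^\sigma(z)=\mathbb E^\sigma_z\Big[\sum_{\tau\ge t}\gamma^{\tau-t}R(s_\tau,a_\tau)\Big].
$$

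This is defined whether or not $\sigma$ would have produced $z$, and $|Q^\sigma|\le M$. The objective is to maximize the return $J^\sigma(s_0)=\mathbb E_{a_0\sim\sigma(\cdot|s_0)}[Q^\sigma(s_0,a_0)]$.

**Remark.** The class $\Sigma_c$ contains the class $\Pi_c$ of [6], which also requires the action variables to be sampled independently. The value $Q^\sigma_t(s,a)$ in [6] conditions only on $s_t=s$ and $a_t=a$, so it is an average of $Q^\sigma(z)$ over paths ending at $(t,s,a)$. Our bounds hold on every path. They therefore hold for every such average, however it is chosen on events of probability zero.

## 3 Convergence of Action-Persistent Policy Iteration

AP-PI works in the finite set $\Pi_L$ of sequences of maps $\pi_t:\mathcal A\times\mathcal S\to\mathcal A$ with $\pi_{t+L}=\pi_t$. Each $\pi\in\Pi_L$ induces a deterministic policy $\bar\pi\in\Pi_c$. At time $t$, in state $s'$ and after action $a$, it plays

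$$
\bar\pi_t(a,s')=\Gamma_{t,a}(\pi_t(a,s')).
$$

At time $0$, an arbitrary dummy action serves as $a$.

### 3.1 Policy evaluation: the one-step identity

Let $z$ end at $(t,s,a)$. Separating the first reward from the sum gives

$$
Q^\sigma(z)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a),\ b\sim\sigma(\cdot|z,s')}\big[Q^\sigma(z,s',b)\big]. \tag{1}
$$

Call a bounded function $q$ on $\mathcal Z$ a *periodic table* if it depends only on $(t\bmod L,s,a)$, and write its values as $q_t(s,a)$. For $\pi\in\Pi_L$, the law of the future under $\bar\pi$ depends only on this triple. Hence $Q^{\bar\pi}$ is a periodic table. It is the value function in Eq. (7) of [6].

**Remark.** The evaluation loop in [6] computes this table by the backups

$$
q_t(s,a)\leftarrow R(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\big[q_{t+1}(s',\bar\pi_{t+1}(a,s'))\big].
$$

Indeed, subtracting Eq. (1) shows that the new sup-norm error at phase $t$ is at most $\gamma$ times the error at phase $t+1$. Each sweep over the phases thus multiplies $\|q-Q^{\bar\pi}\|_\infty$ by at most $\gamma$. As in [6], we take evaluation to be exact.

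### 3.2 Policy improvement: a discounted triangle inequality

We call $\pi\in\Pi_L$ *greedy* for a periodic table $q$ if $\pi_t(a,s')$ maximizes $q_t(s',\Gamma_{t,a}(\cdot))$ for all $t,a,s'$. Equivalently,

$$
q_t(s',b)\le q_t(s',\bar\pi_t(a,s'))\qquad\text{for all } t,a,s' \text{ and } b\in F_t(a). \tag{2}
$$

AP-PI starts from any $\pi^0\in\Pi_L$ and chooses $\pi^{n+1}$ greedy for $Q^n:=Q^{\bar\pi^n}$.

For bounded functions on $\mathcal Z$, define the *signed gap*

$$
d(f,g)=\sup_{z\in\mathcal Z}\,\big(f(z)-g(z)\big).
$$

It is a finite real number, and $d(f,g)\le0$ exactly when $f\le g$. Because there is no absolute value, the gap records order as well as size.

**Theorem 1.** *If $\pi\in\Pi_L$ is greedy for a periodic table $q$, then for every $\sigma\in\Sigma_c$,*

$$
d(Q^\sigma,Q^{\bar\pi})\le\gamma\,d(Q^\sigma,q)+\gamma\,d(q,Q^{\bar\pi}). \tag{3}
$$

We apply this with $q=Q^n$ and $\pi=\pi^{n+1}$. The choice $\sigma=\bar\pi^n$ shows that the last term is nonpositive. That term does not involve $\sigma$, so it can be dropped for every competitor. This gives the main theorem.

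**Theorem 2.** *For any $\pi^0\in\Pi_L$ and any tie-breaking, AP-PI has the following properties.*

*(i) For all $n$ and all $\sigma\in\Sigma_c$, we have $Q^n\le Q^{n+1}$ and $Q^\sigma\le Q^n+2M\gamma^n$.*

*(ii) There is an $N$ such that $Q^n=Q^N\ge Q^\sigma$ for all $n\ge N$ and $\sigma\in\Sigma_c$. In particular, $\pi^*:=\pi^{N+1}$ satisfies*

$$
Q^{\bar\pi^*}_t(s,a)=\lim_{n\to\infty}Q^{\bar\pi^n}_{t\bmod L}(s,a)\ge Q^\sigma_t(s,a)\qquad\text{for all }\sigma\in\Sigma_c,\ t\ge0,\ s\in\mathcal S,\ a\in\mathcal A. \tag{4}
$$

**Corollary 1.** *For $n>N$, the policy $\bar\pi^n$ maximizes $J^\sigma(s)$ over $\Sigma_c$ at every state $s$. Thus some member of $\Pi_L$ induces an optimal persistent policy. If ties are resolved by a fixed order, or in favor of the current action, then $\pi^n=\pi^*$ for all $n>N$.*

Eq. (4) and Corollary 1 contain Theorem 3 and Corollary 2 of [6]. The tie-breaking condition is used only to make the policies themselves constant. Some such condition is necessary, since every policy is greedy when $R=0$. The complete proofs are in Appendices A and B.

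## 4 Beyond the Tabular Setting

Theorem 2(ii) uses finiteness to show that the limiting value is attained. One more substitution in Eq. (3) can replace that step. In this section, $\mathcal S$ and the $\mathcal A^k$ are standard Borel spaces, $R$ is bounded, and all rewards, kernels, tables and policies are Borel measurable.

**Theorem 3.** *Along any AP-PI sequence, Theorem 2(i) holds and $Q^n$ converges uniformly to a periodic table $Q^\infty$. Every $\pi^*\in\Pi_L$ that is greedy for $Q^\infty$ satisfies Eq. (4), and $\bar\pi^*$ maximizes the return at every state.*

*If $\mathcal A$ is finite, then the AP-PI sequence and such a $\pi^*$ always exist. Moreover, for each $(t,a,s')$, the action $\bar\pi^n_t(a,s')$ maximizes $Q^\infty_t(s',\cdot)$ over $F_t(a)$ for all large $n$.*

## 5 Related Works

**Action Persistence and Periodic MDPs** Metelli et al. [8] study a single persistence shared by all action variables. The model with several persistences, the algorithm AP-PI and its optimality theorem are due to Lee, Lee and Kim [6]. Emami et al. [2] extend the theorem to periodic multi-agent environments, using the same composite operators and proof structure. Policy iteration for discounted periodic MDPs goes back to Riis [10].

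**Proofs of Optimality for Policy Iteration** The simplest earlier route that we know is the argument of Howard [3] and Blackwell [1], applied to the augmented state $(t\bmod L,a_{t-1},s_t)$. It has four steps:

1. Prove improvement by iterating a one-step inequality over an increasing horizon.
2. Use finiteness to conclude that the values stop changing.
3. Deduce that the final value solves the optimality equation.
4. Iterate the resulting inequality along an arbitrary competitor to verify optimality.

Steps 1 and 4 can share a telescoping lemma, such as the performance difference identity [4]. A convergence rate then needs a further argument. Our proof replaces step 1 by a substitution and has no counterpart of steps 3 and 4. It obtains optimality of the limit, with a rate, before finiteness is used. For general state spaces, Light [7] gives a concise proof of the optimality principle through Banach's theorem, which Theorem 3 does not need.

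**Bounds for Greedy Policies** The algebra behind Theorem 1 is standard: insert the function being maximized, then use greediness. It underlies the loss bounds of Singh and Yee [12], who credit an earlier bound to Bertsekas. Similar decompositions are used for periodic policies in [5].

The closest argument is Scherrer's proof [11, Section 5] of the classical rate $\gamma^n$ (see also [9]). In stationary matrix notation, it contains the inequality

$$
v_{\pi_*}-v_{\pi_k}\le\gamma P_{\pi_*}(v_{\pi_*}-v_{\pi_{k-1}})+\gamma P_{\pi_k}(v_{\pi_{k-1}}-v_{\pi_k}).
$$

That proof takes two facts from earlier theory: an optimal stationary policy $\pi_*$ exists, and the last term is nonpositive by the policy improvement theorem. Theorem 1 is the same decomposition, written on paths with an arbitrary competitor. We claim neither the decomposition nor the rate as new. Our contribution is to derive both imported facts from the decomposition, so that it proves the whole theorem. We have not seen the argument arranged this way elsewhere.

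## 6 Discussion and Conclusion

We proved the convergence and optimality of AP-PI by comparing two policies over a single transition. Persistence enters the comparison only because both policies choose from the same feasible set after the same path. The period $L$ determines the size of the tables and plays no part in the estimates. Taking $c=(1,\dots,1)$ gives an equally short proof for ordinary discounted policy iteration.

## Appendix A Proof of Theorem 1

*Proof.* Fix a path $z$ ending at $(t,s,a)$ and draw $s'\sim P(\cdot|s,a)$. Extend $(z,s')$ to a path $x$ by drawing an action from $\sigma$, and to a path $y$ by taking the action of $\bar\pi$. Both actions lie in $F_{t+1}(a)$, so Eq. (2) gives $q(x)\le q(y)$. The first rewards in Eq. (1) cancel, and hence

$$
\begin{aligned}
Q^\sigma(z)-Q^{\bar\pi}(z)&=\gamma\,\mathbb E\big[Q^\sigma(x)-Q^{\bar\pi}(y)\big]\\
&\le\gamma\,\mathbb E\big[Q^\sigma(x)-q(x)+q(y)-Q^{\bar\pi}(y)\big]\\
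&\le\gamma\,d(Q^\sigma,q)+\gamma\,d(q,Q^{\bar\pi}).
\end{aligned}
$$

Take the supremum over $z$. □

## Appendix B Proof of Theorem 2

*Proof.* (i) By Theorem 1, for every $\sigma\in\Sigma_c$,

$$
d(Q^\sigma,Q^{n+1})\le\gamma\,d(Q^\sigma,Q^n)+\gamma\,d(Q^n,Q^{n+1}). \tag{5}
$$

For $\sigma=\bar\pi^n$, this reads $d(Q^n,Q^{n+1})\le\gamma\,d(Q^n,Q^{n+1})$. Since $\gamma<1$, we get $d(Q^n,Q^{n+1})\le0$, that is, $Q^n\le Q^{n+1}$. We may therefore drop the last term of Eq. (5), and induction on $n$ gives

$$
d(Q^\sigma,Q^n)\le\gamma^n\,d(Q^\sigma,Q^0)\le2M\gamma^n .
$$

(ii) The nondecreasing sequence $(Q^n)$ takes finitely many values, because $\Pi_L$ is finite. It is thus constant from some index $N$ on. Letting $n\to\infty$ in (i) gives $Q^\sigma\le Q^N$. Averaging over paths ending at $(t,s,a)$ gives Eq. (4). □

*Proof of Corollary 1.* For $n>N$, the policy $\pi^n$ is greedy for $Q^{n-1}=Q^N$, which is also its own value $Q^n$. All actions are feasible at time $0$, so for any dummy action,

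$$
J^\sigma(s)\le\max_{a\in\mathcal A}Q^N_0(s,a)=J^{\bar\pi^n}(s). \tag{6}
$$

All of $\pi^{N+1},\pi^{N+2},\dots$ are greedy for the same table, so either tie-breaking rule makes them equal. □

## Appendix C Proof of Theorem 3

*Proof.* Each $Q^\sigma$ is Borel, being a uniform limit of finite-horizon expectations. The proofs of Theorem 1 and Theorem 2(i) did not use finiteness, and they apply unchanged. Thus $Q^n$ increases to a bounded Borel periodic table $Q^\infty$, and $Q^\sigma\le Q^\infty$ for all $\sigma$. Taking $\sigma=\bar\pi^k$ in Theorem 2(i) and letting $k\to\infty$ gives $0\le Q^\infty-Q^n\le2M\gamma^n$.

Let $\pi^*$ be greedy for $Q^\infty$. Apply Theorem 1 with $q=Q^\infty$ and $\sigma=\bar\pi^n$. Since $d(Q^n,Q^\infty)\le0$,

$$
d(Q^n,Q^{\bar\pi^*})\le\gamma\,d(Q^\infty,Q^{\bar\pi^*}).
$$

By uniform convergence, the left side tends to $d(Q^\infty,Q^{\bar\pi^*})$, so this gap is nonpositive. Hence $Q^\infty\le Q^{\bar\pi^*}\le Q^\infty$, which proves Eq. (4). Optimality of the return follows as in Eq. (6), with $Q^\infty$ and $\pi^*$ in place of $Q^N$ and $\pi^n$.

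Finally, let $\mathcal A$ be finite. Choosing the first maximizer in a fixed order gives a Borel greedy policy for any Borel table, so the iterates and $\pi^*$ exist. Fix $(t,a,s')$. An action in $F_t(a)$ that does not maximize $Q^\infty_t(s',\cdot)$ over $F_t(a)$ also fails to maximize $Q^n_t(s',\cdot)$ over $F_t(a)$ for all large $n$. There are finitely many such actions, so eventually AP-PI selects none of them. □
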